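# A Tight Bound on the Number of Clusters in a Consensus of k-Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every input to Consensus Clustering has at most $k$ clusters. This paper determines how many clusters the consensus needs. For $k\ge3$ and $\epsilon\le 1/46$, some clustering with at most $\lceil (k-2)/\epsilon\rceil$ clusters is always within a factor $1+\epsilon$ of the unrestricted optimum, and no smaller number suffices. For $k=2$ the answer is $\Theta(\epsilon^{-1/2})$. For $k\geq100$, holding the consensus to $k$ clusters loses a worst-case factor of exactly $2-4/(k(k+1))$.

It follows that Consensus Clustering with an unrestricted output, which is APX-hard in general, has a polynomial time approximation scheme when the inputs have boundedly many clusters. Two and three clusters also behave differently when an exact consensus of $m$ inputs is required. With two, it needs at most $m+1$ clusters and can be found in time $2^{O(m^3)}n^{O(1)}$. With three, it may need $2^{\Omega(m)}$ clusters and, under the Exponential Time Hypothesis, time doubly exponential in $m$.

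## 1 Introduction

Coleman and Wirth [7] gave a polynomial time approximation scheme (PTAS) for Consensus Clustering with a bound on the number of clusters returned. We ask what such a bound costs. There are three reasons to want the answer.

**Application** A user who believes that the data fall into $k$ classes will usually impose that belief on each input clustering. The optimal consensus of these inputs can nevertheless have arbitrarily many clusters. The user should know how much is lost by allowing only $k$, and how quickly further clusters recover the loss.

**Answering a theoretical question** Consensus Clustering has a PTAS when the number of output clusters is bounded [4, 7, 13], and is APX-hard otherwise [5]. We show that it is enough to bound the number of clusters in the *inputs*, or even in a constant fraction of them. The best ratio we know of for such instances was $1.21+\epsilon$, which holds for all instances [2].

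**Theoretical techniques** We reduce the number of clusters by merging. A good merge has to balance the sizes of the new clusters, while being random enough to benefit from the pairs that the inputs place together. An urn process achieves both, and attains the optimal constant without looking at the inputs.

## 2 Background

### 2.1 Problem definitions

An instance consists of $m$ input clusterings of $n$ items. Let $w(u,v)$ be the fraction of the inputs in which $u$ and $v$ share a cluster. The average Mirkin distance from a clustering $\mathcal C$ to the inputs is
$$\operatorname{cost}(\mathcal C)=\sum_{\{u,v\}\text{ separated}}w(u,v)+\sum_{\{u,v\}\text{ together}}\bigl(1-w(u,v)\bigr).$$
A *median* is a clustering of the least cost, $\mathrm{OPT}$. A *$K$-clustering* has at most $K$ clusters, and $\mathrm{OPT}_K$ is the least cost of one. An instance is *$k$-ary* if all its inputs are $k$-clusterings.

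For $K\ge k\ge2$, the *price* $\rho(k,K)$ is the least number such that
$$\mathrm{OPT}_K\le\rho(k,K)\,\mathrm{OPT}$$
on every $k$-ary instance. For $K<k$ no such number exists, as an instance with one input shows.

### 2.2 Our results

**THEOREM 1.** *Let $K\ge k\ge2$.*

*(a) In all cases, $1+\dfrac{k-2}{K}\le\rho(k,K)\le1+\dfrac{k+1}{K+1}$.*

*(b) If $k\ge3$ and $K\ge2k+40$, then $\rho(k,K)=1+\dfrac{k-2}{K}$.*

*(c) If $k\ge100$, then $\rho(k,k)=2-\dfrac4{k(k+1)}$.*

*(d) If $K\ge3$, then $1+\dfrac1{(K-1)(2K-1)}\le\rho(2,K)\le1+\dfrac2{(K-1)(K-2)}$.*

By (a) and (b), the least $K$ with $\rho(k,K)\le1+\epsilon$ is $\lceil(k-2)/\epsilon\rceil$ whenever $0<\epsilon\le(k-2)/(2k+40)$. This covers all $k\ge3$ when $\epsilon\le1/46$, and every fixed $\epsilon<1/2$ when $k$ is large.

**THEOREM 2.** *Fix $k$ and $\alpha>0$. Unrestricted Consensus Clustering has a randomized PTAS on instances in which at least $\alpha m$ of the inputs are $k$-clusterings.*

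**THEOREM 3.** *(a) Every 2-ary instance has a median with at most $m+1$ clusters, and one can be found in time $2^{O(m^3)}n^{O(1)}$.*

*(b) There are 3-ary instances in which every median has $2^{\Omega(m)}$ clusters. Under the Exponential Time Hypothesis (ETH), medians of 3-ary instances cannot be found in time $2^{2^{o(m)}}n^{O(1)}$.*

### 2.3 Applications

Repeated runs of $k$-means produce $k$-ary instances. So do categorical data with at most $k$ values per attribute, when each attribute is read as a clustering [10]. Theorem 2 applies to both without fixing the number of output clusters in advance. The upper bounds of Theorem 1 are also constructive. They turn any clustering into a $K$-clustering in polynomial time, losing at most the stated factor in expectation.

### 2.4 Prior work

Table 1 compares our results with earlier ones. The best input is a 2-approximate median (see [10]), so $\rho(k,K)\le2$. We know of no better earlier bound. Ailon *et al.* [1] gave a $4/3$-approximation for Consensus Clustering, recently improved by Azgor *et al.* [2]. Neither algorithm controls the number of clusters. The PTASes for a bounded output [4, 7, 13] followed that of Giotis and Guruswami [11] for Correlation Clustering.

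Bansal *et al.* [3] observed that $O(1/\epsilon)$ clusters suffice for an *additive* error of $\epsilon n^2$. Derakhshan *et al.* [8] obtain a constant-factor approximation for Correlation Clustering with $k$ clusters by treating the clusters of an unrestricted solution as jobs to be scheduled. We take the same view, but compare the result with the unrestricted optimum.

Dörnfelder *et al.* [9] proved that 2-ary instances are NP-hard. Chen *et al.* [6] solve the case $k=K=2$ in time doubly exponential in $m$. Our proof of Theorem 3(a) gives $2^{O(m^2)}n^{O(1)}$ for that case.

**Table 1:** Results for $k$-ary instances. Running times omit factors polynomial in $n$.

| | Previously | This paper |
|---|---|---|
| Price, $k\ge3$, $K\ge2k+40$ | $\le2$ | $1+(k-2)/K$ |
| Price, $K=k\ge100$ | $\le2$ | $2-4/(k(k+1))$ |
| Price, $k=2$ | $\le2$ | $1+\Theta(1/K^2)$ |
| Approximate median, fixed $k$ | $1.21+\epsilon$ [2] | PTAS |
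| Exact median, $k=2$ | $2^{2^{O(m)}}$ | $2^{O(m^3)}$ |
| Exact median, $k=3$ | $2^{2^{O(m)}}$ | no $2^{2^{o(m)}}$ under ETH |

### 2.5 Outline of paper

Section 3 reduces the upper bounds to a problem about merging. Section 4 gives four merging procedures, and Section 5 proves the theorems. Proofs omitted from Section 5 are given in full in the Appendix.

## 3 Proof Techniques

### 3.1 Merging

Fix a clustering $\mathcal C$. We call its clusters *blocks*, and number them so that their sizes satisfy $n_1\ge\dots\ge n_N$. There is nothing to do unless $N>K$, which we assume.

A partition $D$ of $[N]$ arranges the blocks into *groups*. Write $ij\in D$ when $i<j$ are in the same group, and define the *pair weight* $\|D\|=\sum_{ij\in D}n_in_j$. We use the same term for a single group.

Choose a uniformly random input and, independently, a uniformly random item from each block. The input partitions the chosen items, and so defines a random partition $P$ of $[N]$. In a $k$-ary instance, $P$ has at most $k$ groups. The probability $w_{ij}$ that $ij\in P$ is the average of $w$ between blocks $i$ and $j$. Therefore
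$$W:=\mathbb E\|P\|=\sum_{i<j}n_in_jw_{ij}\le\operatorname{cost}(\mathcal C).\tag{3.1}$$
Merging the blocks within each group of $D$ changes the cost by exactly
$$X(D)=\sum_{ij\in D}n_in_j(1-2w_{ij}).\tag{3.2}$$
To show $\rho(k,K)\le1+r$, it thus suffices to find, for every $\mathcal C$, a random $D$ with at most $K$ groups and $\mathbb E X(D)\le rW$.

### 3.2 Few clusters force agreement

We use the counting argument behind Turán's theorem and the Plotkin bound.

**LEMMA 1.** *In a $k$-ary instance, let $a_1,\dots,a_N\ge0$ and $Q=\sum_i a_i^2$. Then*
$$2\sum_{i<j}a_ia_jw_{ij}\ge\frac1k\Bigl(\sum_ia_i\Bigr)^2-Q.\tag{3.3}$$
*Equivalently,*
$$\sum_{i<j}a_ia_j(1-2w_{ij})\le\Bigl(1-\frac2k\Bigr)\sum_{i<j}a_ia_j+\Bigl(1-\frac1k\Bigr)Q.\tag{3.4}$$

*Proof.* If the groups of $P$ have $a$-totals $L_1,\dots,L_k$, then $2\sum_{ij\in P}a_ia_j=\sum_g L_g^2-Q$. Apply Cauchy–Schwarz and take expectations. ∎

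Ignoring the term $-2w_{ij}$ in (3.2) leaves a scheduling problem, which yields part (a) of Theorem 1. For the exact constant we must recover that term through (3.4). Our urn makes this possible because the probability that it merges blocks $i<j$ depends only on $i$, and is nondecreasing in $i$. Its expected cost is then a nonnegative combination of instances of (3.4), one for each suffix of the blocks.

## 4 The Algorithms

### 4.1 Any number of clusters

**Procedure SPLIT.** Sample $P$. For $j=k,\dots,K-1$, while the pair weight is positive, add a group as follows.

1. Let $G$ be the current pair weight divided by $j+2$.
2. From each group, repeatedly set aside a smallest block until the rest of the group has pair weight at most $G$. Let $Y$ be the set of blocks set aside.
3. If $Y$, taken as one group, has pair weight at most $G$, make it the new group.
4. Otherwise, list $Y$ by nonincreasing size. Let $Z$ be the shortest prefix whose total size $T$ and last size $x$ satisfy $T(T+x)\ge2G$. Make $Z$ the new group, and return the rest of $Y$ to their groups.

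### 4.2 Many clusters

**Procedure URN.** There are three phases.

*Capping:* Choose $\lambda>0$ so that the numbers $a_i=\min(1,n_i/\lambda)$ sum to $K$. This is possible because $N>K$.

*Rounding:* Let $x_i$ be the largest of $1,\frac12,\frac14,\dots$ that is at most $a_i$.

*Filling:* Start with $K$ empty groups, each of capacity 1. For $i=1,\dots,N$, choose a group with probability proportional to its remaining capacity. Put block $i$ there, and reduce that capacity by $x_i$.

At step $i$ every capacity is a multiple of $x_i$, so none becomes negative.

### 4.3 No extra clusters

**Procedure PAIR** (for $K=k$). Among the first $k+1$ blocks, merge the pair that minimizes $n_in_j(1-2w_{ij})$. This gives $k$ groups. Add each remaining block in turn to a group of least total size. Return the better of this partition and a sample of $P$.

### 4.4 Inputs with two clusters

**Procedure ISOLATE** (for $k=2$). Let $h=\lfloor K/2\rfloor+1$. Give each of the first $h$ blocks its own group. Assign the others independently and uniformly to the other $K-h$ groups.

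## 5 Analysis

### 5.1 Lower bounds

Let $t(N,j)$ be the least number of pairs placed together by a $j$-clustering of $N$ items. It is attained by the *balanced* clusterings, whose $j$ cluster sizes differ by at most one.

**LEMMA 2.** *For $N>K\ge k\geq 2$,*
$$\rho(k,K)\ge1+t(N,K)\left(\frac1{t(N,k)}-\frac2{\binom N2}\right).$$

*Proof.* Take all balanced $k$-clusterings of $N$ items as inputs. By symmetry every pair has $w=p:=t(N,k)/\binom N2\le1/k$. A clustering that places $q$ pairs together costs $t(N,k)+(1-2p)q$. Hence $\mathrm{OPT}=t(N,k)$ and $\mathrm{OPT}_K=t(N,k)+(1-2p)\,t(N,K)$. ∎

Letting $N\to\infty$ gives the lower bound in parts (a) and (b) of Theorem 1. The choice $N=k+1$ gives the one in (c), and $N=2K$ gives the one in (d).

### 5.2 SPLIT and the approximation scheme

**LEMMA 3.** *Step $j$ of SPLIT is well defined, and multiplies the pair weight by at most $(j+1)/(j+2)$.*

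The factors telescope, so the output satisfies
$$X(D)\le\|D\|\le\frac{k+1}{K+1}\|P\|.$$
Taking expectations proves Theorem 1(a). To obtain the PTAS we need the following result.

**THEOREM 4.** (COLEMAN AND WIRTH [7], THM 3; also [4, 13]) *For fixed $K$ and $\epsilon>0$, there is a randomized polynomial time algorithm that, on any instance, returns a $K$-clustering of cost at most $(1+\epsilon)\mathrm{OPT}_K$ with probability at least $2/3$.*

*Proof of Theorem 2.* Let $\mathcal C$ be a median. With probability at least $\alpha$, the partition $P$ has at most $k$ groups, so one such outcome has $\|P\|\le W/\alpha$. Applying SPLIT to that outcome shows that
$$\mathrm{OPT}_K\le\Bigl(1+\frac{k+1}{\alpha(K+1)}\Bigr)\mathrm{OPT}.$$
For $\epsilon\le1$, Theorem 4 with $K=\lceil(k+1)/(\alpha\epsilon)\rceil$ now gives cost at most $(1+\epsilon)^2\mathrm{OPT}$. ∎

### 5.3 URN

Assume $k\ge3$ and $K\ge2k+40$. Put
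$$Q=\sum_i a_i^2,\qquad T_i=K-\sum_{j<i}a_j,\qquad R_i=K-\sum_{j<i}x_j.$$
Thus $R_i$ is the total capacity before step $i$. Since $a_j/2\le x_j\le a_j$, for $i\le N$ we have
$$0<T_i\le R_i\le(K+T_i)/2.\tag{5.1}$$

Let $\pi^i\in\mathbb R^K$ be the distribution used at step $i$, and let $e^i$ be the unit vector of the chosen group. For $i<N$, with $y_i=x_i/R_{i+1}$,
$$\pi^{i+1}=\pi^i-y_i(e^i-\pi^i).\tag{5.2}$$
So $(\pi^i)$ is a martingale, as in ordinary sampling without replacement.

**LEMMA 4.** *There are numbers $0\le f_1\le\dots\le f_N$ such that $\Pr[ij\in D]=f_i$ for all $i<j$. Moreover $f_i\le\min(1,1/R_i)$, and $f_i=0$ if $a_i=1$.*

*Proof.* Let $V_i=\mathbb E|\pi^i|^2$. By the martingale property and (5.2), for $j>i$,
$$\Pr[ij\in D]=\mathbb E\langle e^i,\pi^{i+1}\rangle=V_i-y_i(1-V_i)=:f_i.$$
Equation (5.2) also gives $V_{i+1}=V_i+y_i^2(1-V_i)$. Thus
$$1-f_i=(1-V_i)(1+y_i),\qquad 1-V_{i+1}=(1-f_i)(1-y_i).$$
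For $i+1<N$ it follows that
$$1-f_{i+1}=(1-f_i)\,\frac{R_{i+1}-x_i}{R_{i+1}-x_{i+1}}\le1-f_i.$$
Each coordinate of $\pi^i$ is at most $1/R_i$, so $f_i\le V_i\le\min(1,1/R_i)$. Setting $f_N=f_{N-1}$ preserves these properties. Finally, a block with $a_i=1$ exhausts the capacity of its group. ∎

Let $S=\sum_{i<j}f_ia_ia_j$, the expected pair weight of $D$ under the capped sizes.

**LEMMA 5.** $\displaystyle \mathbb EX(D)\le\lambda^2\,\frac{k-2}{2k}\Bigl(2S+4\sum_if_ia_i^2\Bigr)$.

*Proof.* If $f_i>0$, then $n_j=\lambda a_j$ for all $j\ge i$. Hence, with $f_0=0$,
$$\mathbb EX(D)=\lambda^2\sum_{h=1}^N(f_h-f_{h-1})\sum_{h\le i<j}a_ia_j(1-2w_{ij}).$$
The coefficients are nonnegative. Applying (3.4) to each suffix gives
$$\mathbb EX(D)\le\lambda^2\Bigl[\Bigl(1-\frac2k\Bigr)S+\Bigl(1-\frac1k\Bigr)\sum_if_ia_i^2\Bigr].$$
For $k\ge3$ we have $1-1/k\le2(1-2/k)$. ∎

We next bound $S$. Let $u_i=y_iT_{i+1}/a_i$ for $i<N$, and let $u_N=0$. By (5.1), $0\le u_i\le1$.

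**LEMMA 6.** $\displaystyle 2S\le K-Q+\sum_ia_i^2(1-u_i)^2$.

*Proof.* For $i\le N$ let $Z^i=\sum_{j<i}a_je^j+T_i\pi^i$, and let $Z^{N+1}=\sum_ja_je^j$. Then $Z^1=(1,\dots,1)$ and $\mathbb E|Z^{N+1}|^2=2S+Q$. By (5.2),
$$Z^{i+1}-Z^i=a_i(1-u_i)(e^i-\pi^i).$$
These are martingale differences, so their second moments add. Also $\mathbb E|e^i-\pi^i|^2=1-V_i\le1$. ∎

The factor $1-u_i$ is the part of the imbalance caused by block $i$ that later blocks do not correct. The largest blocks come first, when there is most opportunity for correction. The next lemma quantifies this.

**LEMMA 7.** $\displaystyle\sum_ia_i^2\bigl[(1-u_i)^2+4f_i\bigr]\le\Bigl(\frac12+\frac{20}K\Bigr)Q$.

*Proof of Theorem 1(b).* Our assumption on $K$ says that $\frac12-\frac{20}K\ge\frac kK$. Lemmas 5–7 therefore give
$$\mathbb EX(D)\le\lambda^2\,\frac{k-2}{2k}\Bigl(K-\frac kKQ\Bigr)=\frac{k-2}K\cdot\frac{\lambda^2}2\Bigl(\frac{K^2}k-Q\Bigr)\le\frac{k-2}K\,W.$$
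The last step uses (3.3) and $n_i\ge\lambda a_i$. ∎

### 5.4 PAIR

Let $c=\binom{k+1}2$ and $\Phi=\sum_{i<j}n_in_jw_{ij}^2$. By (3.2), a sample of $P$ has
$$\mathbb EX(P)=W-2\Phi.$$
Sampling is therefore good when $\Phi$ is large. The greedy partition is good when $\Phi$ is small.

**LEMMA 8.** *For $k\ge100$, the greedy partition $D$ of PAIR has $X(D)\le(c-2)\Phi$.*

*Proof of Theorem 1(c).* The better of the two partitions has expected $X$ at most
$$\Bigl(1-\frac2c\Bigr)(W-2\Phi)+\frac2c(c-2)\Phi=\Bigl(1-\frac2c\Bigr)W.$$
Hence $\rho(k,k)\le2-2/c$, which matches Lemma 2. ∎

### 5.5 ISOLATE

*Proof of Theorem 1(d).* Let $\lambda=n_h$ and $T=\sum_{i>h}n_i$. Applying (3.4) with $k=2$ to the blocks after $h$ gives
$$\mathbb EX(D)\le\frac{\sum_{i>h}n_i^2}{2(K-h)}\le\frac{\lambda T}{2(K-h)}.$$
Now apply (3.3) to $a_i=\min(n_i,\lambda)$, for which $Q\le\lambda(T+h\lambda)$. Since $h\ge2$,
$$4W\ge(T+h\lambda)\bigl(T+(h-2)\lambda\bigr)\ge(4h-6)\lambda T.$$
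Thus $\mathbb EX(D)\le W/((2h-3)(K-h))$. For either parity of $K$, this denominator equals $(K-1)(K-2)/2$. ∎

### 5.6 Exact medians

The algorithm uses the linear separability of optimal vector partitions, a standard tool (see [15]).

*Proof of Theorem 3(a).* Represent item $v$ by the vector $x_v\in\{\pm1\}^m$ of its cluster labels. Then $2w(u,v)-1=\langle x_u,x_v\rangle/m$. If $s_i$ is the sum of the vectors in cluster $i$, the cost is a constant minus $\sum_i|s_i|^2/(2m)$.

Take a median with the fewest clusters, say $K$. Merging two clusters strictly increases its cost, so $\langle s_i,s_j\rangle<0$ for $i\ne j$. At most $m+1$ vectors in $\mathbb R^m$ have pairwise negative inner products, so $K\le m+1$.

Moving $v$ from its cluster $i$ to cluster $j$ cannot decrease the cost, which gives $\langle x_v,s_i-s_j\rangle\ge m$. So each $v$ lies in the unique cluster maximizing $\langle x_v,s_i\rangle$, even after a small perturbation of the $s_i$. The median is therefore determined by a full-dimensional cell of the arrangement in $\mathbb R^{mK}$ formed by the hyperplanes $\langle x,s_i-s_j\rangle=0$, for $x\in\{\pm1\}^m$ and $i\ne j$.

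There are at most $2^mK^2$ hyperplanes, and hence $2^{O(m^2K)}$ cells. We list them by inserting the hyperplanes one at a time, using linear programming to test which cells are split. We then evaluate the clustering of every cell, for every $K\le m+1$. ∎

In any median, items that every input places together share a cluster. Otherwise, moving one of two such items to the cluster of the other would lower the cost. A $k$-ary instance has at most $k^m$ classes of such items, so exhaustive search takes time doubly exponential in $m$. For $k=3$ this cannot be avoided.

**LEMMA 9.** *A NAE-3SAT formula with $q$ clauses can be converted in polynomial time to a 3-ary instance with $n=\Theta(q)$ and $m=O(\log q)$. Every cluster of every median has at most three items, and satisfiability can be read from any median in polynomial time.*

*Proof of Theorem 3(b).* The medians in Lemma 9 have at least $n/3=2^{\Omega(m)}$ clusters. Under ETH, 3SAT with $q$ clauses has no $2^{o(q)}$ algorithm [12]. The same holds for NAE-3SAT, by the standard linear-size reduction (see [6]). A median algorithm with running time $2^{2^{o(m)}}n^{O(1)}$ would solve it in time $2^{q^{o(1)}}$. ∎

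## 6 Conclusions

For $k\ge3$ and small $\epsilon$, a $(1+\epsilon)$-approximate consensus of $k$-clusterings needs exactly $\lceil(k-2)/\epsilon\rceil$ clusters in the worst case. Because this number depends on neither $n$ nor $m$, an approximation scheme for bounded outputs also serves bounded inputs.

We have not determined every value of $\rho$. For $k<K<2k+40$, and for $K=k<100$, Theorem 1 locates it only to within $3/K$. For $k=2$ the leading constant is open. Some restriction on $K$ in part (b) is necessary: Lemma 2 with $N=2k$ exceeds $1+(k-2)/K$ whenever $K<k+\sqrt k$. We conjecture that the supremum over $N$ in Lemma 2 is the exact price in all cases.

## A Proofs

### A.1 Proof of Lemma 3

The pair weight before the step is $(j+2)G$. If $Y$ becomes the new group, each of the at most $j+1$ groups has pair weight at most $G$, and we are done.

Otherwise, $Y$ has total size greater than $\sqrt{2G}$, so the prefix $Z$ exists. Let $\mu(x)$ be the positive root of $\mu(\mu+x)=2G$. Then $\mu(x)$ decreases with $x$, while $\mu(x)+x/2=\sqrt{2G+x^2/4}$ increases. We claim that
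$$\mu(x)\le T\le\mu(x)+x.$$
The first inequality is the condition defining $Z$. The second is clear if $|Z|=1$. If $|Z|>1$ and $x'\ge x$ is the preceding size, minimality gives $T-x<\mu(x')\le\mu(x)$.

For $i\in Y$, let $\mu_i$ be the total size left in its group just after $i$ was set aside. Just before, the group had total size $L=\mu_i+n_i$, and all its blocks had size at least $n_i$. Its pair weight was thus at most $(L^2-n_iL)/2=\mu_i(\mu_i+n_i)/2$. That weight exceeded $G$, so $\mu_i>\mu(n_i)$.

Removing $Z$ from the original groups saves at least $\sum_{i\in Z}n_i\mu_i$, since the terms count disjoint sets of pairs. The new group has pair weight $(T^2-\sum_{i\in Z}n_i^2)/2$. As $n_i\ge x$ on $Z$, the net saving is at least
$$\begin{aligned}\sum_{i\in Z}n_i\Bigl(\mu_i+\frac{n_i}2\Bigr)-\frac{T^2}2&\ge T\Bigl(\mu(x)+\frac x2\Bigr)-\frac{T^2}2\\&=G+\frac12\bigl(T-\mu(x)\bigr)\bigl(\mu(x)+x-T\bigr)\ge G.\end{aligned}$$
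So the new pair weight is at most $(j+1)G$. ∎

### A.2 Proof of Lemma 7

Let $h_i=(1-u_i)^2+4f_i$, and define
$$\varphi(\tau)=\frac{K^2}{(K+\tau)^2}+\frac8{K+\tau},\qquad g(s)=\begin{cases}1+4\min(1,1/s)&\text{if }0<s<9,\\ \varphi(s-1)&\text{if }9\le s\le K.\end{cases}$$
Since $\varphi$ is decreasing and $\varphi(8)\le1$, the function $g$ is nonincreasing.

We claim that $h_i\le g(s)$ for $s\in(T_{i+1},T_i]$. For $s<9$ this follows from Lemma 4, because $R_i\ge T_i\ge s$.

For $s\ge9$, put $\tau=T_{i+1}\ge s-1\ge8$ and $u=\tau/(2R_{i+1})$. Then $u\le u_i\le1$ and $f_i\le1/R_{i+1}=2u/\tau$. Therefore
$$h_i\le(1-u)^2+8u/\tau.$$
As $\tau\geq 8$, the right side is nonincreasing for $u\le1/2$. By (5.1), $\tau/(K+\tau)\le u\le1/2$. Hence $h_i\le\varphi(\tau)\le g(s)$, proving the claim.

Let $A(s)=a_i$ on $(T_{i+1},T_i]$, an interval of length $a_i$. Then $A$ is nondecreasing and $\int_0^KA=Q$. Chebyshev's integral inequality gives
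$$\sum_ia_i^2h_i\le\int_0^KAg\le\frac QK\int_0^Kg.$$
Finally, $\int_0^9g=13+4\ln9<22$, and
$$\int_9^Kg\le\int_8^K\varphi=\frac K2-8+8\ln2+\frac{64}{K+8}+8\ln\Bigl(1-\frac8{K+8}\Bigr)<\frac K2-2.$$
So $\int_0^Kg<K/2+20$. ∎

### A.3 Proof of Lemma 8

Both sides of the lemma are homogeneous of degree two in the sizes. We may therefore rescale so that the numbers $a_i=\min(1,n_i)$ sum to $k$. Since $N>k$, we have $n_i=a_i<1$ for $i\ge k$.

**The cost of $D$.** Let $t_1$ be the value of $n_in_j(1-2w_{ij})$ for the first pair merged, so that $t_1\le n_kn_{k+1}\le a_{k+1}$. When a later block is added, some group has $a$-total less than 1, and hence true size less than 1. This is the usual bound for greedy scheduling, also used in [8]. It gives
$$X(D)\le t_1+\sum_{i>k+1}a_i.\tag{A.1}$$

Call block $i$ *heavy* if $a_i\ge1/3$, and *light* otherwise. Let there be $k+d$ heavy blocks, and let $U$ be the total size of the light ones. Then $d\ge-U$, and (A.1) gives
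$$X(D)\le\max(d,0)+U.\tag{A.2}$$
Write $(c-2)\Phi=B_H+B_L$, where $B_H$ collects the pairs of two heavy blocks and $B_L$ the other pairs. Let $\sigma$ be the sum of $w_{ij}$ over the pairs of heavy blocks. We use $c-2\ge k^2/2$ and $n_i\ge a_i$ throughout.

**Heavy pairs.** Let $H=\min(k+4\max(d,0)+3U,\ 9k)$. On $[1/3,1]$ we have $1/a\le4-3a$ and $1/a\le9a$. So the sum of $1/a_i$ over the heavy blocks is at most $H$, and the sum of $1/(a_ia_j)$ over their pairs is at most $H^2/2$. By Cauchy–Schwarz,
$$B_H\ge k^2\sigma^2/H^2.\tag{A.3}$$

**The other pairs.** Suppose that $k-z$ groups of $P$ contain a heavy block. Then at least $d+z$ pairs of heavy blocks are together, so $0\le\mathbb Ez\le\sigma-d$.

Let $\ell$ be the sum of $a_ia_j$ over the pairs $ij\in P$ that include a light block. Consider a group whose light blocks have total size $y$. If it contains a heavy block, it contributes at least $y/3$ to $\ell$. Otherwise it contributes at least $(y^2-y/3)/2\ge y/3-1/8$. Hence $8\ell\ge8U/3-z$.

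Put $\eta=\min(1,8U/3)$. Since $z$ is a nonnegative integer and $\ell\ge0$, we also have $8\ell\ge8U/3-\eta z$.

Now $k^2w^2/2\ge8w-32/k^2$ for all $w$, and the pairs that include a light block have $\sum a_ia_j\le kU$. Using $k\ge100$, we get
$$B_L\ge8\,\mathbb E\ell-\frac{32U}k\ge\frac73U-\eta(\sigma-d).\tag{A.4}$$

It remains to show that $\Gamma:=B_H+B_L-X(D)$ is nonnegative.

**Case 1: $d\le0$.** As $U\le k$, we have $H^2/k^2\le(1+3U/k)^2\le1+U/6$. Combine (A.2)–(A.4) and minimize over $\sigma$ to get
$$\Gamma\ge\frac43U-\eta|d|-\frac{\eta^2}4\Bigl(1+\frac U6\Bigr).$$
If $d=0$, the last term is at most $2U/3+U/24$. If $d<0$, then $U\ge|d|\ge1$, and the last two terms total at most $U+7U/24$. Either way $\Gamma\ge0$.

**Case 2: $d\ge1$ and $\sigma\ge2$.** By (A.2) and (A.4), $\Gamma\ge B_H-\sigma+4U/3$. We may assume $U<3\sigma/4$. As $d\le\sigma$, this gives
$$H/k\le\min(1+\sigma/16,\ 9)\le\sqrt\sigma.$$
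The last inequality is immediate for $\sigma\ge81$. On $[2,81]$ it holds by concavity and its validity at both ends. Now (A.3) gives $B_H\ge\sigma$.

**Case 3: $d\ge1$ and $\sigma<2$.** Since $\sigma\geq d$, we have $d=1$. The heavy blocks are therefore the first $k+1$, and (A.1) reads $X(D)\le t_1+U$.

We claim that $B_H\ge\sigma^2t_1$. This is clear if $t_1\le0$. Otherwise each of the $c$ heavy pairs has $w_{ij}<1/2$ and $n_in_j\ge t_1/(1-2w_{ij})$. Cauchy–Schwarz and $\sigma\ge1$ then give
$$B_H\ge(c-2)\,t_1\sum_{i<j\le k+1}\frac{w_{ij}^2}{1-2w_{ij}}\ge\frac{c-2}{c-2\sigma}\,\sigma^2t_1\ge\sigma^2t_1.$$
By the claim, (A.3) and (A.4),
$$\Gamma\ge\frac{k^2}{H^2}(\sigma^2-1)-(\sigma-1)+\frac43U.$$
If $U\ge3/4$, the last term exceeds $\sigma-1$. If not, then $H\le k+7$ and $k^2/H^2\ge1/2$, so the first term is at least $\sigma-1$. ∎

### A.4 Proof of Lemma 9

**From the formula to a cubic graph.** Replace each clause by four: two copies of it, and two with all its literals negated. This does not affect not-all-equal satisfiability.

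For each resulting clause $(x,y,z)$, form a pentagon whose vertices are labelled $x,y,z,\bar z,z$ in cyclic order. Each variable now appears as a label equally often with either sign, say $p\ge2$ times each. Give it a cycle of length $2p$, labelled alternately by its two literals. Join the pentagon vertices to the variable-cycle vertices by a perfect matching that respects labels. The resulting graph $F$ is simple, cubic and triangle-free.

We claim that the formula is satisfiable exactly when deleting $4q$ vertices can make $F$ bipartite. Such a deletion must take one vertex from each pentagon and no others. A 2-colouring of the variable cycles is then a truth assignment, and each surviving pentagon vertex must have the colour opposite to the value of its label. Under that colouring, a satisfied clause has one monochromatic pentagon edge, which one deletion removes. An unsatisfied clause has a path of three such edges, which one deletion cannot remove. This proves the claim.

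**From the graph to clusterings.** The items are the $n=\Theta(q)$ edges of $F$. By Brooks' theorem, a cubic graph without $K_4$ has a proper 3-colouring $\chi$, which can be found in polynomial time [14]. Give each edge $e=uv$ three *tags*: $u$ in position $\chi(u)$, $v$ in position $\chi(v)$, and $e$ itself in the remaining position. Adjacent edges have the same tag in exactly one position, and non-adjacent edges in none.

Call two distinct tags *near* if they occupy the same position on adjacent edges. A tag is near at most 12 others. We can therefore assign vectors $\kappa(a)\in\mathbb F_3^3$ to the tags so that near tags receive different vectors.

Also assign the tags words $b(a)\in\mathbb F_3^M$, any two of which agree in at most $3M/8$ coordinates. Since $3/8>1/3$, the greedy Gilbert–Varshamov construction does this with $M=O(\log n)$, in polynomial time. Define a word of length $27M$ by
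$$b'(a)_{s,t}=b(a)_s+\langle\kappa(a),t\rangle,\qquad s\in[M],\ t\in\mathbb F_3^3.$$
If two tags have different vectors $\kappa$, their new words agree in exactly a third of the coordinates. Otherwise they agree in a fraction at most $3/8$.

For each position and each coordinate $(s,t)$, form the input that clusters the edges by the value $b'(a)_{s,t}$ of their tag $a$ in that position. This gives $m=81M$ inputs, each a 3-clustering. Adjacent edges have $w=5/9$, so placing them together saves $1/9$. Non-adjacent edges have $w\le3/8$, so placing them together costs at least $1/4$.

**The medians.** In a median, no item gains by leaving its cluster to become a singleton. An edge has four neighbours, and $4/9<2/4$. So it shares its cluster with at most one non-neighbour.

Suppose that $uv$ shares its cluster with one. As $2/9<1/4$, that cluster contains at least three neighbours of $uv$, say $ua$, $ub$ and $vc$. Since $F$ is triangle-free, $vc$ is adjacent to neither $ua$ nor $ub$, a contradiction. Every cluster thus consists of pairwise adjacent edges, and is a star with at most three edges.

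A median is therefore a partition of $E(F)$ into stars that places the most pairs together. Orienting each star towards its centre shows that this maximum equals the maximum of $\sum_v\binom{d_v}2$ over all orientations, where $d_v$ is the in-degree. For $0\le d\le3$, the value $\binom d2$ is $d$ if $d\in\{0,3\}$, and $d-1$ otherwise. Hence
$$\sum_v\binom{d_v}2=|E(F)|-|V(F)|+\#\{\text{sources and sinks}\}.$$
The sources and the sinks are disjoint independent sets. Conversely, any two disjoint independent sets can be made sources and sinks. The number of pairs placed together by a median thus determines the order of a largest induced bipartite subgraph of $F$, and with it the satisfiability of the formula. ∎
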